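# Prediction and Generation of High-Order Binary Markov Processes: What Does a Typical Markov Mouse Remember?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory needed to predict a Markov process is easy to calculate. The memory needed to generate it is the value of a nonconvex optimization over all hidden Markov models. For any Markov process of order $L$, we construct a generator that stores the most probable length-$L$ word covering the present. We then prove that it is typically nearly minimal. Fix a distribution of binary words of length $L$ whose conditional symbol probabilities are at least $\kappa$ in both time directions. For all but a fraction $1/L$ of the order-$L$ processes with that word distribution, no generator saves more than $O(\kappa^{-1}\log L)$ further bits. When the words are distributed as tosses of a fixed biased coin, prediction typically costs $\Theta(\sqrt L)$ bits more than generation, and we find the constant. When they are distributed as fair tosses and the transition probabilities lie within $\lambda/2$ of $1/2$, with $1/L\ll\lambda\ll1$, the typical difference is asymptotic to $\ln(\lambda L)/(v\lambda)$ bits. Here $v\approx0.63$ is the speed of a branching random walk.

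## I. Introduction

Suppose that each turn a mouse takes depends on its previous $L$ turns. A fox who wants the exact odds of the next turn must, in general, remember all $L$. The mouse has another option. It can decide several turns in advance, after which it is free to forget the oldest ones. How much memory can it save by planning ahead? Could an entirely different internal mechanism save much more?

Computational mechanics measures the fox's memory by the statistical complexity $C_\mu$, the state entropy of the ε-machine [1]. The mouse's memory is the generative complexity $C_g$, the least state entropy of any hidden Markov model (HMM) of the process [2]. Löhr and Ay showed that the two can differ [3]. Ruebeck, James, Mahoney, and Crutchfield [4], building on the common entropy of Kumar, Li, and El Gamal [5], found the minimal generators of all first-order binary Markov processes. They observed that the gap $C_\mu-C_g$ is largest near the independent, identically distributed (IID) processes, and they identified the lack of a constructive method as the main obstacle to going further. Recent work bounds the memory of approximate generators whose state is determined by their past output [6]. To our knowledge, $C_g$ has not been determined for typical Markov processes of high order, even to leading order.

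We give an explicit generator for every finite-order Markov process. For typical binary processes whose word distribution satisfies a positivity condition, we show that it is minimal up to $O(\log L)$ bits, out of a total of order $L$. The result is a formula for $C_g$ that differs from the formula for $C_\mu$ by a single minimum. We use it to calculate the gap, and we then determine how the gap grows on approaching a fair coin.

## II. Models

Processes are stationary, and $X_{i:j}=X_i\cdots X_{j-1}$. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

A *generator* is a sequence of countably valued states $\mathcal R_n$, jointly stationary with the process, such that $(X_n,\mathcal R_{n+1})$ is independent of all earlier states and symbols given $\mathcal R_n$. This is an edge-emitting HMM in its stationary regime. The generative complexity $C_g$ is the infimum of $\mathrm H[\mathcal R_0]$ over generators.

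Call a countably valued variable $W$ a *shield* if $X_{-L:0}$ and $X_{0:L}$ are independent given $W$. Wyner's common information [7] and the common entropy [5] are
$$J=\inf_W \mathrm I[W:X_{-L:L}],\qquad G=\inf_W \mathrm H[W],$$
with both infima taken over shields. A generator's state is a shield, so
$$J\le G\le C_g\le C_\mu .$$
Our lower bound is on $J$. Since $J$ is additive, it also bounds the memory per copy when many independent copies are generated together.

## III. Predictive Models

### A. Process space

An order-$L$ Markov process is specified by its distribution of words of length $L+1$. We choose this in two steps. First, fix a stationary distribution $\nu$ of binary words of length $L$, and use the same letter for its marginals. Second, for each word $u$ of length $L-1$, choose the table
$$q_u(a,b)=\Pr(aub)/\nu(u),\qquad a,b\in\{0,1\}.$$
Its row sums must be $\nu(au)/\nu(u)$ and its column sums must be $\nu(ub)/\nu(u)$. Any nonnegative tables with these margins define a stationary process with word distribution $\nu$.

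Each table has one free entry, $q_u(0,0)$. It ranges over an interval whose length is the smallest of the four margins. The processes with word distribution $\nu$ therefore form a *box* of dimension $2^{L-1}$. For $L=1$, these boxes are line segments that sweep out the parameter square of Ref. [4].

We call $\nu$ *$\kappa$-positive* if it has full support and all these margins are at least $\kappa>0$. A *typical* process is one drawn uniformly from the box, or from a specified sub-box. If the sub-box has center $\bar q$ and side lengths $\delta_u$, this means
$$q_u(a,b)=\bar q_u(a,b)+\tfrac12\delta_u(-1)^{a+b}\xi_u,\tag{1}$$
where the $\xi_u$ are independent and uniform on $[-1,1]$. We write $\mathbb E_\xi$ for the average over processes, and $\mathbb E$ and $\Pr$ for averages and probabilities within one process.

### B. The ε-machine

Call $S_t=X_{t-L:t}$ the *window* ending at time $t$. The windows form a first-order Markov chain. In the ensemble (1), distinct windows almost surely give distinct next-symbol probabilities. The causal states are then the windows themselves, and
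$$C_\mu=\mathbb E\log\frac1{\nu(S_0)}.\tag{2}$$
The standard lower bound on $C_g$ is the excess entropy, which here equals $C_\mu-Lh_\mu$, with $h_\mu$ the entropy rate. It leaves an interval of width $Lh_\mu$.

## IV. Generative Models

At time $n$, the $L+1$ windows $S_n,\dots,S_{n+L}$ cover the present. The first lies wholly in the past, and the last wholly in the future. A predictor has access only to the first. A generator can hold any of them, and it can choose according to their contents.

Let $T_n$ be the latest $t\in[n,n+L]$ that maximizes $\nu(S_t)$. The *window machine* has state
$$\mathcal R_n=(T_n-n,\;S_{T_n}).$$
Selecting the best word in a sliding range is a familiar device in string matching [8]. The natural cost of this state is
$$C_{\rm w}=\mathbb E\min_{0\le t\le L}\log\frac1{\nu(S_t)},\tag{3}$$
a finite sum over words of length $2L$. Compare Eq. (2).

**Theorem 1.** *For every stationary order-$L$ Markov process on a finite alphabet, the window machine is a generator, and*
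$$C_g\le \mathrm H[\mathcal R_0]\le C_{\rm w}+\log(L+1).$$

*Proof.* Given $S_t=w$, the sequences $S^-=(S_j)_{j\le t}$ and $S^+=(S_j)_{j\ge t}$ are independent. The event $T_n=t$ says that $\nu(S_j)\le\nu(w)$ for $n\le j<t$ and that $\nu(S_j)<\nu(w)$ for $t<j\le n+L$. This is one condition on $S^-$ and one on $S^+$. So the sequences remain independent given $\mathcal R_n=(t-n,w)$.

On this event, every other candidate in $[n,n+L]$ loses to $t$. For $n'<n$, the time $T_{n'}$ is therefore the winner in $[n',\min(t,n'+L)]$. Thus all earlier states and symbols are functions of $S^-$. Likewise, $T_{n+1}$ is the winner in $[\max(t,n+1),n+1+L]$. Since $n\ge t-L$, both $X_n$ and $\mathcal R_{n+1}$ are functions of $S^+$. This is the required conditional independence.

The entropy bound is Gibbs' inequality with the reference distribution $\nu(w)/(L+1)$ on states. ∎

In the terminology of Ref. [9], the window machine exchanges cryptic information about the past for oracular information about the future. It has no gauge information, since its state is a function of the bi-infinite output.

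## V. Minimality

Our main result is that, for typical processes, little else can be saved. Define
$$v=\min_{\theta>0}\frac1\theta\ln\frac{2\sinh\theta}{\theta}\approx0.63 .$$
This is the speed of the extreme particle of a binary branching random walk with steps uniform on $[-1,1]$ [10].

**Theorem 2.** *For every $\epsilon>0$ there is a constant $C$ with the following property. Let $L\ge2$, let $\nu$ be $\kappa$-positive, and draw a binary process uniformly from any sub-box whose sides are at least $\delta>0$. Put $\lambda=\delta/(1-\kappa)$, and let $1/L\le\eta<1$. With probability at least $1-\eta$,*
$$J\ \ge\ C_{\rm w}-(1+\epsilon)\frac{\ln(1+\lambda L/\eta)}{v\lambda}-C\left(\frac1\lambda+\frac{\log L}\kappa\right).$$

For the whole box we may take $\delta=\kappa$ and $\eta=1/L$.

**Corollary.** *There is an absolute constant $C$ such that, for every $L\ge2$ and every $\kappa$-positive $\nu$, all but a fraction $1/L$ of the processes with word distribution $\nu$ satisfy*
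$$C_{\rm w}-\frac{C\log L}{\kappa}\ \le\ J\le G\le C_g\ \le\ C_{\rm w}+\log(L+1).$$

The proofs of Theorem 2 and of the two theorems below are in the Supplementary Materials. The idea of the lower bound is as follows. A shield that costs much less than $C_{\rm w}$ must leave *every* window uncertain. Given such a shield, past and future are drawn independently, and neither controls which tables are consulted over some long stretch of time. Runs of disfavored transitions then occur about as often as they would if the $\xi_u$ had no effect. The true process suppresses these runs, so it can use such states only rarely.

### A. Biased coins

The minimum in Eq. (3) converts fluctuations in word probability into saved memory.

**Theorem 3.** *Fix $0<p\le1/2$, and let $\nu$ be the distribution of $L$ independent tosses with $\Pr(1)=p$. As $L\to\infty$, all but a fraction $O(1/L)$ of the processes with word distribution $\nu$ satisfy*
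$$C_\mu-C_g=\sqrt{\frac{2pL}{\pi}}\;\log\frac{1-p}{p}+O(\log L).$$
*The implied constants depend on $p$.*

At $p=1/2$ all windows are equally probable. The typical mouse then needs $L-O(\log L)$ bits, against the fox's $L$.

### B. Perturbed coins

Now shrink the sub-box around the fair coin itself:
$$\Pr(b\mid au)=\tfrac12\bigl(1+\lambda(-1)^{a+b}\xi_u\bigr).\tag{4}$$
Here $\kappa=1/2$ and $\delta=\lambda/2$, and almost surely $C_\mu=C_{\rm w}=L$. A second way of saving memory now appears. As in the three-state model of Löhr and Ay [3], the generator can sometimes decide that a stretch of symbols will be fair tosses. It need not store those symbols, or the context that would have biased them.

**Theorem 4.** *Suppose $\lambda\to0$ and $\lambda L\to\infty$. For the ensemble (4), with probability tending to one,*
$$C_\mu-C_g=(1+o(1))\,\frac{\ln(\lambda L)}{v\lambda}.$$

The first error term in Theorem 2 is therefore sharp in this regime, including its constant.

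## VI. Conclusion

For typical binary Markov processes with $\kappa$-positive word distributions, prediction and generation have parallel descriptions. The predictor stores the last window. A nearly minimal generator stores the most probable window covering the present. This holds against HMMs with any number of states, and generating many copies together does not improve it by more than $O(\kappa^{-1}\log L)$ bits per copy. The near-IID gap seen at first order [4] persists at high order, where Theorem 4 gives its size.

These results do not identify the exact minimizer. They also give no lower bound for the exceptional processes in a box, or for word distributions with forbidden words. Exceptions certainly exist: the fair coin has $C_{\rm w}=L$ and $C_g=0$. It would be useful to have a checkable condition on an individual process that certifies $C_g\approx C_{\rm w}$.

---

# Supplementary Materials

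We use three standard results.

*Large deviations* [11]. Let $\Lambda(s)=\sup_\theta[\theta s-\ln(\sinh\theta/\theta)]$. For $0<s<1$, a sum of $k$ independent uniform variables on $[-1,1]$ is at most $-sk$ with probability $e^{-k\Lambda(s)+o(k)}$, and this probability never exceeds $e^{-k\Lambda(s)}$. By the definition of $v$, we have $\Lambda(s)<\ln2$ for $s<v$ and $\Lambda(s)>\ln 2$ for $s>v$.

*Bounded differences* [12]. If $F$ is a function of independent variables, and changing variable $u$ changes $F$ by at most $c_u$, then $F$ exceeds its mean by $a$ with probability at most $\exp(-2a^2/\sum_u c_u^2)$.

*Random-walk maxima.* Let $Z_n$ be a walk with IID bounded steps of mean zero and variance $V>0$. Kac's identity [13] gives $\mathbb E\max_{0\le n\le L}Z_n=\sum_{n=1}^L\mathbb E Z_n^+/n$. The mean central limit theorem [14] gives $\mathbb EZ_n^+=\sqrt{Vn/2\pi}+O(1)$. So the expected maximum is $\sqrt{2VL/\pi}+O(\log L)$.

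A *path* is a pair $(x,y)=(X_{-L:0},X_{0:L})$. Step $t$, for $0\le t<L$, consults the table indexed by $U_t=X_{t-L+1:t}$. Its *score* is
$$z_t=(-1)^{X_{t-L}+X_t}\,\xi_{U_t}.$$
A negative score means that the perturbation in Eq. (1) disfavors the step.

## S1. Proof of Theorem 2

The proof tests every product distribution against one function, as in the hyperplane bound for nonnegative rank [15]. It combines a counting argument of the kind used for two-source extractors [16] with a second-moment calculation of the kind used for multiplicative cascades [17].

Constants $C$ depend only on $\epsilon$. Since $C_{\rm w}\le L$, enlarging $C$ lets us assume that $L$ is large and that $r=\lceil3\ln L/\kappa\rceil<L$.

### A. The width of a shield

Call $X_{-r:0}$ the *marker*. Adjoining it to a shield gives another shield and raises $\mathrm I[W:X_{-L:L}]$ by at most $r$. From now on, $W$ includes the marker.

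A path is *marked* if $X_{j-r:j}\ne X_{-r:0}$ for $1\le j\le L-r$. Each forbidden equality prescribes $r$ successive symbols in terms of earlier ones, all within one window. Hence
$$\Pr(\text{not marked})\le L(1-\kappa)^r\le L^{-2}.$$
On a marked path, and for $t<L-r$, exactly $t$ symbols follow the marker's last occurrence in $U_t$. We will repeatedly use the consequence:

> **(∗)** Among marked paths with a given marker, and for steps $t<L-r$, the word $U_t$ determines $t$, $x_{t-L+1:0}$, and $y_{0:t}$.

Define the *width*
$$\Gamma=\min_{0\le t\le L}\log\frac1{\Pr(S_t\mid W)}.$$

**Lemma 1.** $\mathrm I[W:X_{-L:L}]\ge C_{\rm w}-\mathbb E\Gamma-\log(L+1)$.

*Proof.* For each $t$, the ratio $\Pr(W\mid S_t)/\Pr(W\mid X_{-L:L})$ has mean at most one. By Jensen's inequality, the expected logarithm of the largest ratio is at most $\log(L+1)$. Bayes' rule then gives
$$\mathrm I[W:X_{-L:L}]\ge\mathbb E\max_t\log\frac{\Pr(S_t\mid W)}{\nu(S_t)}-\log(L+1).$$
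Evaluate the maximand at a time attaining $\Gamma$. ∎

It remains to bound $\mathbb E\Gamma$ for all shields at once.

### B. Tests

Fix $s<v$ with $s>v/(1+\epsilon)$. For an integer $m\ge6$, put
$$K=m(m+2)(m+4),\qquad K'=m(m-1)(m-5).$$
Take $m$ large enough that $K/(sK')\le(1+\epsilon)/v$ and that Eq. (S1) below holds. A *scale* is an integer $d\ge\max(10\log L,1/\lambda)$ with $Kd\le2L$. Fix a scale and put $k=md$.

By the central limit theorem, there is an absolute $c>0$ such that, for every $j\ge1$, a sum of $j$ independent uniform scores is at most $-c\sqrt j$ with probability at least $c$. For an interval $A$ of $k+jd$ steps, $j\ge0$, set
$$\theta(A)=sk+cd\sqrt j,\qquad 
\phi_A=\frac1{p_A}\,\mathbf 1\Bigl[\sum_{t\in A}z_t\le-\theta(A)\Bigr],$$
where $p_A$ is the probability of the indicated event for independent uniform scores.

Split $A$ into its first $k$ steps and $d$ groups of $j$ steps. Since $s<v$, this gives $p_A\ge2^{-\vartheta k}c^d$ for some $\vartheta=\vartheta(s)<1$ and all large $k$. So for large $m$,
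$$\phi_A\le2^{k-d}.\tag{S1}$$

A *schedule* is a sequence $\tau_{5m}<\dots<\tau_{m^2}$ of multiples of $d$ in $[0,L-r]$, with gaps at least $k$. It defines intervals $A_i=[\tau_{i-1},\tau_i)$ for $5m<i\le m^2$. Its *residue* is the class $\rho$ modulo $m$ that minimizes $\sum_{i\equiv\rho}\theta(A_i)$, with ties broken by a fixed rule. The intervals with $i\not\equiv\rho$ are *tested*. Define
$$\Phi_d=\sum_{\text{schedules}}\mathbf 1[U_0,\dots,U_{\tau_{m^2}-1}\text{ are distinct}]\prod_{i\text{ tested}}\phi_{A_i}.$$

### C. The tests have small mean under the process

**Lemma 2.** $\mathbb E_\xi\mathbb E\,\Phi_d\le C\lambda L\,e^{-\lambda sK'd}$.

*Proof.* Draw $S_0$ from $\nu$, which does not depend on $\xi$. Run the process, revealing each $\xi_u$ when it is first needed. Suppose $S_t=au$ and $u$ is new. By Eq. (1), the conditional density of $z_t$ given the history is
$$\tfrac12(1+\lambda_tz),\qquad \lambda_t=\delta_u\,\nu(u)/\nu(au)\ge\lambda .$$
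When $u$ is not new, replace the score by $1$. This does not change $\Phi_d$. Coupling step by step, the resulting scores dominate an IID sequence with density $\frac12(1+\lambda z)\le\frac12e^{\lambda z}$.

Each $\phi_A$ is nonincreasing in the scores, and has mean at most $e^{-\lambda\theta(A)}$ under that IID law. By the choice of residue, one schedule therefore contributes at most
$$\exp\Bigl(-\lambda(1-1/m)\sum_{5m<i\le m^2}\theta(A_i)\Bigr).$$
There are at most $L/d\le\lambda L$ starting points. Since $\lambda d\ge1$, summing over the length of one interval gives a factor at most $Ce^{-\lambda s(m-1)d}$. There are $m(m-5)$ intervals. ∎

### D. The tests detect every wide product distribution

Let $\alpha$ be a distribution of pasts $x$ sharing one marker, and let $\beta$ be a distribution of futures $y$. We use the same letters for probabilities of suffixes of $x$ and prefixes of $y$. A path is *wide* if it is marked and
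$$\alpha(x_{t-L:0})\,\beta(y_{0:t})\le2^{-Kd}\qquad\text{for all }0\le t\le L.$$

**Lemma 3.** *With probability at least $1-2^{-L}$ over $\xi$, every scale $d$ and every such pair $\alpha,\beta$ satisfy*
$$\mathbb E_{\alpha\otimes\beta}\,\Phi_d\ge(\alpha\otimes\beta)(\text{wide})-L^{-2}.$$

*Proof.* Put $B=m(k+2d)$ and $N=2^{mB}$, so that $Kd=(m+4)B$.

*Step 1: Stages.* Call $y$ *regular* if it occurs in a wide path and
$$\beta(y_{0:t'})\ge2^{-(t'-t)-d}\beta(y_{0:t})\qquad\text{for all }0\le t<t'\le L.\tag{S2}$$
Counting continuations shows that (S2) fails with $\beta$-probability at most $L^22^{-d}\le L^{-8}$.

Set $\tau_0=0$. Let $\tau_i$ be the least multiple of $d$ with
$$\tau_i\ge\tau_{i-1}+k,\qquad\beta(y_{0:\tau_i})\le2^{-k}\beta(y_{0:\tau_{i-1}}).$$
These are stopping times for $y$. We call $[\tau_{i-1},\tau_i)$ the $i$th *stage*.

On a regular $y$, any stage, finished or not, adds at most $k+2d$ to $-\log\beta$. For a stage of at most $k$ steps this is immediate from (S2). Otherwise, less than $k$ has accumulated by the preceding multiple of $d$, and the remaining steps add at most $2d$.

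Since $\alpha$ fixes the marker, wideness at $t=L-r$ gives $\beta(y_{0:L-r})\le2^{-Kd}<2^{-m^2(k+2d)}$. So $m^2$ stages finish by time $L-r$, and every regular $y$ defines a schedule.

*Step 2: A finite family of trees.* Fix a residue $\rho$. The *leaves* are the prefixes $y_{0:\tau_{m^2}}$ of the regular futures whose schedule has residue $\rho$. No leaf is a prefix of another, even across different residues. Each has probability at least $1/N$.

Cut the list of stages just before every index congruent to $\rho$. This gives at most $m+1$ *rounds*. Each has at most $m$ stages and begins with an untested one. The prefixes of leaves at round boundaries are the nodes of a tree.

A child $\sigma'$ of a node $\sigma$ has $\beta(\sigma')/\beta(\sigma)\ge2^{-B}$, so there are at most $2^B$ children. Round this ratio down to a multiple $\omega(\sigma')$ of $2^{-2B}$. Let $\tilde\beta(\sigma)$ be the product of these weights from the root to $\sigma$. Then
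$$\bigl(1-(m+1)2^{-B}\bigr)\beta(\sigma)\le\tilde\beta(\sigma)\le\beta(\sigma).\tag{S3}$$

A *plan* consists of $\rho$, such a tree with its stage times and rounded weights, and a list $\mathcal X$ of $N$ pasts with the given marker. Each leaf and each past takes $O(L)$ bits to describe. So at most $2^{CNL}$ plans arise as $\alpha$ and $\beta$ vary. This family does not depend on $\xi$.

*Step 3: A truncated recursion.* Fix a plan, and let $\hat\alpha$ be the empirical distribution of $\mathcal X$. A pair consisting of $x\in\mathcal X$ and a leaf is *light* if, at each of its tested steps $t$,
$$\hat\alpha(x_{t-L+1:0})\,\tilde\beta(\sigma)\le2^{-2B}/N,\tag{S4}$$
where $\sigma$ is the node at which the round containing $t$ begins.

Let $\phi(x,\sigma')$ be the product of the tests in the round leading to $\sigma'$. At a leaf, let $h$ be the indicator that the pair is light. At other nodes, define
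$$h(x,\sigma)=\min\Bigl\{1,\sum_{\sigma'}\omega(\sigma')\phi(x,\sigma')h(x,\sigma')\Bigr\},$$
$$D(x,\sigma)=\Bigl(\sum_{\sigma'}\omega(\sigma')\bigl(1-\phi(x,\sigma')\bigr)h(x,\sigma')\Bigr)_+,$$
with sums over the children of $\sigma$. Since $\sum\omega h\le1$, we have $0\le D\le1$ and $h(x,\sigma)\ge\sum\omega h-D(x,\sigma)$. Expanding $h$ at the root from above and from below gives
$$\sum_{\text{leaves }\ell}\tilde\beta(\ell)\prod_{i\text{ tested}}\phi_{A_i}\ \ge\sum_{\ell:\,(x,\ell)\text{ light}}\tilde\beta(\ell)-\sum_{\text{nonleaves }\sigma}\tilde\beta(\sigma)D(x,\sigma).\tag{S5}$$

*Step 4: The mean loss.* By (∗), a word $U_t$ determines its stage. Different rounds therefore use disjoint sets of variables $\xi_u$. Fix a round and condition on the variables of all later rounds. This fixes the values $h(x,\sigma')$. Along each branch the scores are independent and uniform, so each $\phi(x,\sigma')$ has mean one.

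Consider two children $\sigma',\sigma''$ of $\sigma$ that share exactly $i$ complete stages of the round. By (∗) and the stopping-time property, a test after stage $i+1$ on either branch uses variables that occur in no other test on the two branches. Such tests average to one.

The first stage is untested, so for $i=0$ the covariance of $\phi(x,\sigma')$ and $\phi(x,\sigma'')$ is zero. For $i\ge1$, at most $i$ tests remain on the first branch, and (S1) gives
$$\mathbb E_\xi\,\phi(x,\sigma')\phi(x,\sigma'')\le2^{i(k-d)}.$$
By the definition of a stage, these pairs have total weight $\sum\omega(\sigma')\omega(\sigma'')\le2^{-ik}$. Hence
$$\mathbb E_\xi D(x,\sigma)^2\le\sum_{i\ge1}2^{-id}\le2^{1-d}.$$

*Step 5: All plans at once.* Under the same conditioning, consider the round's total loss
$$F=\frac1N\sum_{x\in\mathcal X}\sum_\sigma\tilde\beta(\sigma)D(x,\sigma),$$
where $\sigma$ ranges over the nodes that begin the round. Its coefficients sum to at most one, so its mean is at most $2^{(1-d)/2}$.

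Let $c_u$ be the sum of the coefficients of the terms that depend on $\xi_u$. Changing $\xi_u$ changes $F$ by at most $c_u$. Now $h(x,\sigma')=0$ unless a light pair passes through $\sigma'$, so only tested steps of light pairs matter. By (∗) and (S4), $c_u\le2^{-2B}/N$. Each term depends on at most $L2^B$ variables, so $\sum_uc_u\le L2^B$. Thus $\sum_uc_u^2\le L2^{-B}/N$.

By bounded differences, $F>3\cdot2^{-d/2}$ with probability at most
$$\exp(-2N2^{B-d}/L)\le\exp(-NL^9).$$
Take a union bound over rounds, plans, and scales. With probability at least $1-2^{-L}$, for every plan, the last sum in (S5) has average over $\mathcal X$ at most $3(m+1)L^{-5}$.

*Step 6: Wide paths are usually light.* Fix such a $\xi$ and any $\alpha,\beta$. Draw the entries of $\mathcal X$ independently from $\alpha$. Condition on one entry $x$, and take a regular $y$ for which $(x,y)$ is wide.

A tested step $t$ lies in a round whose starting node $\sigma$ follows at least $4m$ stages. Therefore $\beta(\sigma)\le2^{-4mk}\le2^{-3B}$. Also, $\beta(\sigma)\le2^B\beta(y_{0:t+1})$, so wideness at time $t+1$ gives
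$$\alpha(x_{t-L+1:0})\,\beta(\sigma)\le2^{B-Kd}=2^{-3B}/N.$$
The conditional mean of $\hat\alpha(x_{t-L+1:0})$ is at most $\alpha(x_{t-L+1:0})+1/N$. By Markov's inequality, (S4) fails at some step with probability at most $2L2^{-B}$.

Now average (S5) over $x\in\mathcal X$ and over the list, apply (S3), and sum over the $m$ residues. The left side is at most $\mathbb E_{\alpha\otimes\beta}\Phi_d$. The right side is at least $(\alpha\otimes\beta)(\text{wide})-CL^{-5}$. ∎

### E. Completing the proof

Put
$$d_0=\Bigl\lceil\max\Bigl\{10\log L,\ \frac1\lambda,\ \frac{\ln(1+\lambda L/\eta)}{\lambda sK'}\Bigr\}\Bigr\rceil .$$
Summing Lemma 2 over scales $d\ge d_0$ gives $\mathbb E_\xi\sum_d\mathbb E\Phi_d\le C\eta/\lambda$. By Markov's inequality, with probability at least $1-\eta$, both the conclusion of Lemma 3 and the bound $\sum_d\mathbb E\Phi_d\le2C/\lambda$ hold.

Fix such a process and any shield $W$ that includes the marker. Given $W$, the path has a product distribution. Averaging Lemma 3 over $W$ gives, at every scale,
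$$\Pr(\Gamma\ge Kd)\le\mathbb E\Phi_d+2L^{-2}.$$
When $Kd>2L$, counting the values of $S_0$ gives $\Pr(\Gamma\ge Kd)\le2^{L-Kd}$. Therefore
$$\mathbb E\Gamma\le Kd_0+K\sum_{d\ge d_0}\Pr(\Gamma\ge Kd)\le(1+\epsilon)\frac{\ln(1+\lambda L/\eta)}{v\lambda}+C\Bigl(\frac1\lambda+\log L\Bigr).$$
Apply Lemma 1 and subtract the $r$ bits spent on the marker. ∎

## S2. Proof of Theorem 3

By the Corollary, it suffices to evaluate $C_\mu-C_{\rm w}$.

Two processes that differ only in table $u$ can be coupled until that table is consulted. This happens within $L$ steps with probability at most $L\nu(u)$. So changing $\xi_u$ changes $C_{\rm w}$ by at most $L^2\nu(u)\log(1/p)$. Since $\sum_u\nu(u)^2\le(1-p)^{L-1}$, bounded differences give $|C_{\rm w}-\mathbb E_\xi C_{\rm w}|\le1$ with probability $1-O(1/L)$.

If a path's words $U_0,\dots,U_{L-1}$ are distinct, its probability averaged over $\xi$ equals its probability under the process at the center of the box. That process has transition probabilities at least $p/2$, so it repeats a word with probability at most $L^2(1-p/2)^{L-1}$. Thus $\mathbb E_\xi C_{\rm w}$ differs by $o(1)$ from the value of $C_{\rm w}$ at the center.

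At the center, every table has $\bar q(0,1)=\bar q(1,0)=\bar q(1,1)=p/2$. The pairs $(X_{n-L},X_n)$ for $0\le n<L$ are then IID, and
$$\log\frac{\nu(S_t)}{\nu(S_0)}=\log\frac{1-p}p\ \sum_{n=0}^{t-1}(X_{n-L}-X_n).$$
The sum is a walk with mean zero and step variance $p$. Its expected maximum is $\sqrt{2pL/\pi}+O(\log L)$. ∎

## S3. Proof of Theorem 4

The hypotheses imply that $\ln(\lambda L)/\lambda$ is $o(L)$ and grows faster than $1/\lambda+\log L$. The upper bound on the gap follows from Theorem 2 with $\eta=1/\ln(\lambda L)$ and arbitrarily small $\epsilon$.

For the lower bound, fix $v<s_1<s_2<s_3<1$ and set
$$g=\Bigl\lfloor\frac{\ln(\lambda L)}{s_3\lambda}\Bigr\rfloor,\qquad f=e^{-s_2\lambda g}.$$
Then $fL/g\to\infty$. Call a window *good* if each of its $2^g$ continuations of length $g$ has probability at least $f2^{-g}$.

*Most windows are good.* For small $\lambda$ we have $\ln(1+\lambda z)\ge\lambda z-\lambda^2$. A window is therefore good if every continuation has total score at least $-s_1g$.

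A continuation can consult a table twice only if the window's last $L-g$ symbols have a period less than $g$. There are at most $g2^{2g}$ such windows. Any other window is bad with probability at most $2^ge^{-g\Lambda(s_1)}$, which is exponentially small in $g$. Since $\log L\ll g\ll L$, the fraction of bad windows is at most $L^{-2}$ with probability tending to one. Fix such a process.

*The generator.* We use the standard splitting construction [18]. Divide time into blocks of length $g$, with a uniformly random phase. At the start $t$ of a block, if $S_t$ is good, raise a *flag* with probability $f$ and draw the block uniformly. If $S_t$ is good and no flag is raised, draw the block $y$ with probability $(\Pr(y\mid S_t)-f2^{-g})/(1-f)$. If $S_t$ is bad, draw from $\Pr(y\mid S_t)$. The output is the given process.

After a flag at $t$, all subsequent symbols and flags depend on the past only through the phase and the $L-g$ symbols $X_{t+g-L:t}$.

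Let $T_n$ be the first flagged time in $[n,n+L-g]$, or the last block start in this range if there is no flag. The state $\mathcal R_n$ consists of $T_n-n$, the flag at $T_n$, and a stored word. That word is $X_{T_n+g-L:T_n}$ if the flag is raised and $S_{T_n}$ otherwise.

The $T_n$ are nondecreasing stopping times. So all earlier states and the symbols before time $n$ are determined by the history up to the flag decision at $T_n$. The pair $(X_n,\mathcal R_{n+1})$ is a function of $\mathcal R_n$ and the symbols and flags drawn after that decision. Their conditional law given the history depends only on $\mathcal R_n$. This is therefore a generator.

The probability of finding no flag is at most $L\cdot L^{-2}+(1-f)^{L/g-2}=o(1)$. Consequently,
$$C_g\le \mathrm H[\mathcal R_0]\le\log(2L)+L-(1-o(1))g .$$
Since $C_\mu=L$ almost surely and $s_3$ can be arbitrarily close to $v$, the theorem follows. ∎

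## References

[1] C. R. Shalizi and J. P. Crutchfield, Computational mechanics: Pattern and prediction, structure and simplicity, *J. Stat. Phys.* 104, 817 (2001).

[2] W. Löhr, Predictive models and generative complexity, *J. Syst. Sci. Complex.* 25, 30 (2012).

[3] W. Löhr and N. Ay, Non-sufficient memories that are sufficient for prediction, in *Complex Sciences* (Springer, 2009), p. 265.

[4] J. Ruebeck, R. G. James, J. R. Mahoney, and J. P. Crutchfield, Prediction and generation of binary Markov processes: Can a finite-state fox catch a Markov mouse?, arXiv:1708.00113 (2017).

[5] G. R. Kumar, C. T. Li, and A. El Gamal, Exact common information, *Proc. IEEE ISIT*, 161 (2014).

[6] P. Feng and C. Meng, Recursive memory for prediction and generation, arXiv:2611.13760 (2026).

[7] A. D. Wyner, The common information of two dependent random variables, *IEEE Trans. Inf. Theory* 21, 163 (1975).

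[8] S. Schleimer, D. S. Wilkerson, and A. Aiken, Winnowing: Local algorithms for document fingerprinting, *Proc. ACM SIGMOD*, 76 (2003).

[9] J. P. Crutchfield, C. J. Ellison, R. G. James, and J. R. Mahoney, Synchronization and control in intrinsic and designed computation, *Chaos* 20, 037105 (2010).

[10] J. D. Biggins, The first- and last-birth problems for a multitype age-dependent branching process, *Adv. Appl. Probab.* 8, 446 (1976).

[11] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998), Sec. 2.2.

[12] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics* (Cambridge, 1989), p. 148.

[13] M. Kac, Toeplitz matrices, translation kernels and a related problem in probability theory, *Duke Math. J.* 21, 501 (1954).

[14] C.-G. Esseen, On mean central limit theorems, *Kungl. Tekn. Högsk. Handl.* 121 (1958).

[15] T. Rothvoss, The matching polytope has exponential extension complexity, *J. ACM* 64, 41 (2017).

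[16] B. Chor and O. Goldreich, Unbiased bits from sources of weak randomness and probabilistic communication complexity, *SIAM J. Comput.* 17, 230 (1988).

[17] J.-P. Kahane and J. Peyrière, Sur certaines martingales de Benoit Mandelbrot, *Adv. Math.* 22, 131 (1976).

[18] E. Nummelin, A splitting technique for Harris recurrent Markov chains, *Z. Wahrsch. verw. Gebiete* 43, 309 (1978).
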